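\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Idx}{\operatorname{Idx}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tmic}{T_{\mathrm{mic}}}
\newcommand{\Tmac}{T_{\mathrm{mac}}}

\title{The Sharp Convergence Rate of Stratified MCMC\\ for Non-Reversible Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the speed of the basic injection measure method of Earle and Mattingly depends on mixing within strata and mixing between strata. When both are measured in $L^2$, we find the exact worst-case rate, and prove a bound with this rate at every iteration. No reversibility is assumed. Under the original coupling assumptions, we find the worst-case relaxation time up to a universal factor, and the worst-case rate to first order when both kinds of mixing are fast. The two time scales multiply, and the relaxation time grows linearly with the macroscopic one, where the earlier bound was quadratic. The conjectured rate $\max(\sqrt{1-c},\lambda)$ has the right order in the fast limit only if the matrix of transitions between strata is required to contract from its first step.
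\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) becomes expensive when the simulated chain is slow to pass between the regions that matter. Stratification addresses this by cutting the state space into strata, simulating in each one, and reassembling the results. For non-reversible dynamics the strata cannot be treated independently, since the law with which particles enter a stratum is unknown. Non-equilibrium umbrella sampling \cite{WBD,DMTVW} and exact milestoning \cite{ABE} find these entry laws by iteration.

In this article we study the form of the iteration given by Earle and Mattingly \cite{EM}, the basic version of the injection measure method. They describe its speed through two quantities. The microscopic one is the probability $c$ that two particles in the same stratum can be coupled by the time they leave it. The macroscopic one is the rate $\lambda$ at which the equilibrium matrix $G^*$ of transitions between strata contracts, after a delay of $m$ steps. Their main rate theorem \cite[Theorem 3.3]{EM} states a limiting rate $q(c,\lambda)$. They interpret it as saying that the slower of the two mechanisms sets the speed, and conjecture that to first order the rate behaves like
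\[
\max(\sqrt{1-c},\lambda).
\]

Our first result gives the rate under weaker assumptions. Suppose that the maximal correlation between the points where a particle enters and leaves a stratum is at most $\theta$, and that $(G^*)^k$ has $L^2$ norm at most $s$ on functions of mean zero. Then $n$ iterations multiply the $L^2$ error by at most $\rho^{n-k}$, where
\begin{equation}\label{eq:rho}
\frac{1-\rho^k}{1+\rho^k}=\frac{1-s}{1+s}\cdot\frac{\rho-\theta}{\rho+\theta}.
\end{equation}
Under the coupling assumption one can take $\theta=\sqrt{1-c}$, and the same rate holds in total variation from every initial measure. Our second result is that \eqref{eq:rho} is optimal for every $\theta$, $s$ and $k$.

Our third result returns to the parameters $c,\lambda,m$. Let $\Tmic$ and $\Tmac$ be the relaxation times belonging to the rates $1-c$ and $\lambda$. We show that the worst-case relaxation time of the algorithm is, up to universal constants,
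\[
\Tmic\Tmac+\Tmac+(m+1)\Tmic .
\]
For $c\le1/2$, the time corresponding to $q(c,\lambda)$ is at least $\Tmic\Tmac^2$. We also show that, as $c\to1$ and $\lambda\to0$, the worst-case rate is asymptotic to the positive root of
\[
r^{m+1}(r-\lambda)=1-c .
\]
This confirms the conjectured order for $m=0$ and refutes it for every $m\ge1$. The dependence on $m$ also shows that \cite[Theorem 3.3]{EM} cannot hold as stated for large $m$; see Remark~\ref{rem:compare}.

Bounds by a product of a local and a global time scale are classical for reversible chains. They go back to Caracciolo, Pelissetto and Sokal, whose theorem appears in \cite{MR}; see also \cite{JSTV,PS}. Qin \cite{Qin} extends such decompositions to the one-step $L^2$ norm of certain non-reversible chains, but under our assumptions that norm can equal $1$. The decomposition in \cite{Flow} treats non-reversible lifts whose projected chain is reversible. Here neither the chain nor its projection need be reversible. Splitting the error into orthogonal macroscopic and microscopic parts, and then looking for a modified energy, is the strategy of $L^2$ hypocoercivity \cite{DMS}; see \cite{EL} for recent work on non-reversible relaxation times. Earle and Van Koten \cite{EV} use the same splitting to find local rates for iterative aggregation/disaggregation, which models the eigenvector version of the injection measure method. We do not treat that version. What we add is an energy which loses nothing in the rate, together with matching examples.

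Section~\ref{sec:method} recalls the method and fixes notation. Section~\ref{sec:results} contains the assumptions and theorems. Section~\ref{sec:examples} describes the examples behind the lower bounds, and Section~\ref{sec:proofs} gives the proofs.

\section{The Injection Measure Method}\label{sec:method}

\subsection{Intuition Behind the Rate}

An estimate of the entry laws can be wrong in two ways. It can give the strata the wrong weights, or it can have the wrong shape inside a stratum. Each exit damps the error in the shapes. One would like to say that $G^*$ damps the error in the weights, but $G^*$ only describes particles that are in equilibrium within their stratum. What $G^*$ appears to forget about the index of a particle may be stored in its position in the next stratum, and may return to the index later.

The error can therefore circulate between weights and shapes, and it is only certain to decay while it is in the shapes. The fraction of time it spends there can be as small as the macroscopic gap. This is why the two time scales multiply.

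\subsection{Setting and Notation}

Let $X_n$ be a Markov chain with kernel $P$ on a measurable space $A$, partitioned into strata $A_1,\dots,A_J$ with $J\ge2$. Write $\Idx(x)=j$ for $x\in A_j$. The exit time, which we assume to be almost surely finite, and the exit kernel are
\[
\tau=\inf\{n\ge1:\Idx(X_n)\ne\Idx(X_0)\},\qquad Q(x,\cdot)=\mathbb P_x(X_\tau\in\cdot).
\]
Our upper bounds use only that $Q$ is a Markov kernel on a partitioned space. They therefore cover the overlapping strata, random exit thresholds and lazy exit kernels of \cite{EM}.

We assume throughout that $Q$ has an invariant probability measure $\nu^*$ which charges every stratum. This is the equilibrium injection measure of \cite{EM}. Set
\[
a_j^*=\nu^*(A_j),\quad a_{\min}=\min_j a_j^*,\quad \nu_j^*=\nu^*(\,\cdot\mid A_j),\quad \xi_j^*=\nu_j^*Q,\quad G^*_{ij}=\xi_i^*(A_j).
\]
The matrix $G^*$ is stochastic and $a^*G^*=a^*$.

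For a signed measure or a vector, $\|\cdot\|_{\TV}$ is half the total absolute mass. An unmarked norm is that of $L^2(\nu^*)$, and $\dagger$ denotes an $L^2$ adjoint. If a kernel $K$ has invariant law $\omega$, then $\|K\|_0$ is its operator norm on the functions of mean zero in $L^2(\omega)$. We put $\chi(\nu)=\|d\nu/d\nu^*-1\|$, with $\chi(\nu)=\infty$ if there is no density. Thus $\|\nu-\nu^*\|_{\TV}\le\chi(\nu)/2$.

\subsection{Statement of the Algorithm}

The state of the algorithm is a probability measure $\nu^n=\sum_ja_j^n\nu_j^n$, where $\nu^n_j$ is a law on $A_j$. One iteration of the basic version runs particles from each $\nu_j^n$ until they exit, mixes the exit laws with the weights $a_j^n$, and splits the result over the strata. As in the theorems of \cite{EM}, we take the exit laws to be computed exactly, so that
\[
\nu^{n+1}=\nu^nQ .
\]
The output is the occupation measure $\mathbb E_{\nu^n}\sum_{i<\tau}\delta_{X_i}$. It is linear in $\nu^n$, and its total variation error is at most $\sup_x\mathbb E_x\tau$ times that of $\nu^n$. We define the rate of the algorithm, and the relaxation time belonging to a rate $r\in(0,1)$, by
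\[
r(Q)=\sup_{\nu^0}\,\limsup_{n\to\infty}\|\nu^n-\nu^*\|_{\TV}^{1/n},\qquad \cT(r)=\frac1{\log(1/r)} .
\]

\section{Main Results}\label{sec:results}

\subsection{Assumptions}

We begin with the microscopic and macroscopic assumptions of \cite{EM}, keeping their labels.

\begin{assumption}[A2]
There are $c\in(0,1)$ and probability measures $\tilde\xi_j$ such that $Q(x,\cdot)\ge c\,\tilde\xi_j$ for all $j$ and all $x\in A_j$.
\end{assumption}

\begin{assumption}[B2]
There are an integer $m\ge0$ and $\lambda\in(0,1)$ such that, for all probability vectors $a,b$ and all $n\ge m$,
\[
\|(a-b)(G^*)^{n+1}\|_{\TV}\le\lambda\|(a-b)(G^*)^n\|_{\TV}.
\]
\end{assumption}

In \cite{EM} one has $m\ge1$, and $\tilde\xi_j$ is the exit law from the quasi-stationary distribution (QSD) in $A_j$. Our upper bounds allow any $\tilde\xi_j$, while all the examples in our lower bounds use the QSD.

The exact rate is expressed through the following $L^2$ versions of these assumptions.

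\begin{assumption}[A2$'$]
There is $\theta\in(0,1)$ such that $\Var_{\nu_j^*}(Qf)\le\theta^2\Var_{\xi_j^*}(f)$ for all $j$ and all bounded measurable $f$.
\end{assumption}

\begin{assumption}[B2$'$]
There are an integer $k\ge1$ and $s\in(0,1)$ such that $\|(G^*)^k\|_0\le s$.
\end{assumption}

By Lemma~\ref{lem:imply}, each primed assumption follows from the unprimed one. Assumption (B2$'$) holds for some $k$ whenever $G^*$ is irreducible and aperiodic.

Assumption (A2$'$) is strictly weaker than (A2). For instance, take strata $\{j\}\times\mathbb R$, let the index follow an irreducible chain, and let the real coordinate move independently by $y\mapsto\theta y+\sqrt{1-\theta^2}\,Z$, with $Z$ standard normal. Conditioning on the exit time and exit index gives (A2$'$). But (A2) fails, because the exit law escapes to infinity with the starting point.

For the lower bounds we want examples with no pathology. We call a chain with strata a \emph{finite model} if $A$ is finite, $P$ is irreducible, $P(x,A_{\Idx(x)})>0$ for all $x$, each stratum has a unique QSD, and some power of $Q$ has only positive entries. Finite models satisfy the other hypotheses of \cite[Theorem 3.3]{EM}. These are an irreducibility condition (A0), a Lyapunov condition (A1), which holds with a constant function, and a lower bound (B1) on the law of the index after many exits, which holds because $Q^n$ converges. Our upper bounds use none of these three.

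\subsection{Main Theorems}

On the interval $[\theta,1]$, the left side of \eqref{eq:rho} decreases to $0$ and the right side increases from $0$. So \eqref{eq:rho} has a unique solution in $(\theta,1)$, which we call $\rho_k(\theta,s)$.

The first theorem says that the algorithm converges at this rate. To prove it, we add up the squared macroscopic and microscopic errors over $k$ consecutive iterations, with weights chosen so that the sum contracts by $\rho^2$ at each step.

\begin{theorem}\label{thm:upper}
\textup{(i)} Suppose that (A2$'$) and (B2$'$) hold, and let $\rho=\rho_k(\theta,s)$. Then for all $n\ge0$,
\[
\|Q^n\|_0\le\rho^{\,n-k}\qquad\text{and}\qquad\chi(\nu^n)\le\rho^{\,n-k}\chi(\nu^0).
\]
\textup{(ii)} Suppose that (A2) and (B2$'$) hold, and let $\rho=\rho_k(\sqrt{1-c},s)$. Then for every probability measure $\nu^0$ and all $n\ge0$,
\[
\|\nu^n-\nu^*\|_{\TV}\le\frac{2\rho^{\,n}}{\sqrt{c(1-c)\,a_{\min}}}.
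\]
\end{theorem}

The rate does not depend on the number of strata or on how rare they are. For $k=1$ it is the positive root of $\rho^2-s(1-\theta)\rho-\theta=0$. The second theorem says that it cannot be improved. The examples are discretized Gaussian chains on which every inequality in the proof is nearly an equality.

\begin{theorem}\label{thm:sharp}
For all $\theta,s\in(0,1)$ and $k\ge1$, the supremum of $r(Q)$ over finite models satisfying (A2$'$) and (B2$'$) with these constants is exactly $\rho_k(\theta,s)$.

The supremum over finite models satisfying (A2) and (B2$'$) is at least $\rho_k(1-c,s)\ge\rho_k(\sqrt{1-c},s)^2$. Hence the relaxation time in Theorem~\ref{thm:upper}(ii) is within a factor $2$ of the best possible.
\end{theorem}

The last theorem concerns the original parameters. Let $r^*=r^*(c,\lambda,m)$ be the supremum of $r(Q)$ over all kernels and partitions satisfying (A2) and (B2) with these constants, and put
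\[
\Tmic=\cT(1-c),\qquad\Tmac=\cT(\lambda).
\]
The upper bound in part (i) comes from choosing $k$ well in Theorem~\ref{thm:upper}. The one in part (ii) comes from a renewal inequality in total variation, which is more accurate when $c$ is near $1$.

\begin{theorem}\label{thm:original}
\textup{(i)} Let $\overline T=4(m+1)\Tmic+4\Tmac+16\Tmic\Tmac$. For all $c,\lambda\in(0,1)$ and $m\ge0$,
\[
\frac{\overline T}{24}\le\max\big\{(m+2)\Tmic,\ \Tmac,\ \Tmic\Tmac\big\}\le\cT(r^*)\le\overline T .
\]
Moreover, under (A2) and (B2), for every $\nu^0$ and all $n\ge0$,
\[
\|\nu^n-\nu^*\|_{\TV}\le\frac{2e^{-n/\overline T}}{\sqrt{c(1-c)\,a_{\min}}}.
\]
\textup{(ii)} Let $r_0$ be the positive root of $r^{m+1}(r-\lambda)=1-c$. For fixed $m$, we have $r^*/r_0\to1$ as $(c,\lambda)\to(1,0)$.

Both parts remain true if the supremum defining $r^*$ is restricted to finite models.
\end{theorem}

For $m=0$ we have $r_0=\frac12\big(\lambda+\sqrt{\lambda^2+4(1-c)}\big)$, which lies between $1$ and $(1+\sqrt5)/2$ times the conjectured value $\max(\sqrt{1-c},\lambda)$. In general $r_0$ is within a factor $2$ of
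\[
\max\big((1-c)^{1/(m+2)},\lambda\big).
\]
When both mechanisms are slow, part (i) shows that the algorithm can be much slower than either, even for $m=0$. We do not claim that the constants in $\overline T$, or the prefactors in the total variation bounds, are optimal.

\begin{remark}\label{rem:compare}
With $S=1/(1-\lambda)$, the rate stated in \cite[Theorem 3.3]{EM} is
\[
q=\inf_{0<\beta<1}\ \inf_{0<\alpha<\frac{\beta c}{S(1-c)}}\max\Big(1-\beta c+\alpha S(1-c),\ \frac{1+(1-\beta)\alpha\lambda}{1+(1-\beta)\alpha}\Big).
\]
The second entry is at least $1-(1-\beta)\alpha(1-\lambda)$, so $1-q\le c(1-\lambda)^2/(4(1-c))$. For $c\le1/2$ this gives $\cT(q)\ge\Tmic\Tmac^2$. Theorem~\ref{thm:original} thus saves a factor of order $\Tmac$ as $\lambda\to1$ with $m$ fixed.

The statement in \cite{EM} implies $r(Q)\le q$ for finite models, and $q<1$ does not depend on $m$. For every $c$, $\lambda$ and $m$, Lemmas~\ref{lem:realize} and~\ref{lem:spins} give a finite model satisfying its hypotheses with $r(Q)\ge(1-c)^{1/(m+2)}$. This exceeds $q$ for large $m$. So that statement needs a correction involving $m$, and the term $(m+1)\Tmic$ has the right size.
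\end{remark}

\section{Extremal Examples}\label{sec:examples}

All of our examples have the same form. Let $E$ be a finite set, partitioned into blocks $E_i$, with a fully supported law $\omega$. Let $W$ be a Markov matrix preserving $\omega$, and let $\Pi$ redraw a point from $\omega$ conditioned on its block. For $c\in(0,1)$ and $\eps=1-c$, define
\[
K=(\eps I+c\Pi)W,\qquad G^0_{ij}=\big(\omega(\,\cdot\mid E_i)W\big)(E_j).
\]
An exit must change the stratum, so we attach a label $\ell\in\{1,\dots,L\}$, with $L\ge3$. Let $H$ move the label uniformly to one of the other $L-1$ values. On $A=E\times\{1,\dots,L\}$, with strata $E_i\times\{\ell\}$, we take
\begin{equation}\label{eq:P}
P=c\,(\Pi\otimes I)+\eps\,(W\otimes H).
\end{equation}
Lemma~\ref{lem:realize} shows that for large $L$ the matrices $K$ and $G^0$ play the roles of $Q$ and $G^*$. In each example below, the last coordinate is hidden and the others determine the block.

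\medskip\noindent\textbf{The Gaussian chain.} Take $\eps=\theta$ and $\bar s=\sqrt{1-s^2}$. Define the orthogonal map
\[
O(x_1,\dots,x_k,y)=(x_2,\dots,x_k,\ sx_1+\bar sy,\ \bar sx_1-sy)
\]
of $\mathbb R^{k+1}$. For $\eta\in(0,1)$, let $W_\eta$ be the kernel of $x\mapsto\eta Ox+\sqrt{1-\eta^2}\,Z$, with $Z$ standard Gaussian. Cut each axis into $2^N$ intervals of equal Gaussian mass. Let $E$ be the set of resulting boxes, with uniform $\omega$, and let $W$ consist of the stationary transition probabilities of $W_\eta$ between boxes. This family approaches the rate $\rho_k(\theta,s)$.

\medskip\noindent\textbf{The shift register.} Let $E=\{\pm1\}^{m+2}$, with uniform $\omega$, and let $p\in[0,1)$. A step of $W$ performs the cyclic shift
\[
(x_0,\dots,x_m,x_{m+1})\mapsto(x_{m+1},x_0,\dots,x_m),
\]
and then swaps the last two coordinates with probability $p$. When $p=0$, a sign is hidden, and so at risk of being redrawn, only once in every $m+2$ steps. This produces the exponent $1/(m+2)$.

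\medskip\noindent\textbf{The noisy copy.} Let $E=\{\pm1\}^2$ and $\omega(x,y)=(1+\sqrt p\,xy)/4$, with $p\in(0,1)$. A step of $W$ keeps the hidden sign $y$ and redraws $x$ from its conditional law given $y$. Each sign stores a copy of the other. This produces the product $\Tmic\Tmac$.

\section{Proofs}\label{sec:proofs}

Whenever (A2) holds we write $\eps=1-c$, and define a Markov kernel $R$ by the usual splitting \cite{MT},
\begin{equation}\label{eq:split}
Q(x,\cdot)=c\,\tilde\xi_{\Idx(x)}+\eps R(x,\cdot).
\end{equation}

\subsection{From Coupling to $L^2$ Assumptions}

We first check that the primed assumptions are the weaker ones. Both claims are instances of the known fact that contraction in total variation controls contraction in $\chi^2$ \cite{Cohen}. We include short proofs, the second of which uses the multiplicative reversibilization of \cite{Fill}.

\begin{lemma}\label{lem:imply}
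(A2) implies (A2$'$) with $\theta=\sqrt{1-c}$. For each integer $l\ge1$, (B2) implies (B2$'$) with $k=m+l$ and $s=\lambda^{l/2}$.
\end{lemma}

\begin{proof}
On $A_j$ the function $Qf-\eps Rf$ is constant. Put $b=\xi_j^*f$. By Jensen's inequality and $\eps R\le Q$,
\[
\Var_{\nu_j^*}(Qf)=\eps^2\Var_{\nu_j^*}(Rf)\le\eps^2\,\nu_j^*R\big[(f-b)^2\big]\le\eps\,\nu_j^*Q\big[(f-b)^2\big]=\eps\Var_{\xi_j^*}(f).
\]

Next let $M=(G^*)^{m+l}$. By (B2), any two rows of $M$ are within $\lambda^l$ in total variation. So $\osc(Mf)\le\lambda^l\osc f$, where $\osc f=\max f-\min f$. The adjoint $M^\dagger$ in $L^2(a^*)$ is a stochastic matrix, and $MM^\dagger$ has a nonconstant real eigenvector $f$ with eigenvalue $\|M\|_0^2$. Therefore $\|M\|_0^2\osc f\le\lambda^l\osc(M^\dagger f)\le\lambda^l\osc f$.
\end{proof}

\subsection{Convergence at the Sharp Rate}

In this subsection (A2$'$) and (B2$'$) hold, and $\rho=\rho_k(\theta,s)$. Put
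\[
t=\theta/\rho,\qquad\sigma=\rho^k .
\]
Then \eqref{eq:rho} is equivalent to
\begin{equation}\label{eq:sigma}
\sigma=\frac{s+t}{1+st}.
\end{equation}
In particular $\theta<t<\sigma<1$.

Let $\mathcal H$ be the real functions of mean zero in $L^2(\nu^*)$. Let $\Pi$ be conditional expectation given the index, so that $\Pi f=\nu_j^*f$ on $A_j$, and let $B=\Pi+\theta(I-\Pi)$. The operators $Q$, $Q^\dagger$, $\Pi$ and $B$ preserve $\mathcal H$, and we regard them as acting there. If $\nu$ has density $1+g$ with respect to $\nu^*$, then $\nu Q$ has density $1+Q^\dagger g$.

Our first lemma says that an iteration amounts to damping the microscopic error by $\theta$ and then applying a contraction.

\begin{lemma}\label{lem:factor}
$Q^\dagger=SB$ for an operator $S$ on $\mathcal H$ of norm at most $1$.
\end{lemma}

\begin{proof}
Multiply the inequality in (A2$'$) by $a_j^*$ and sum over $j$. Since $\sum_ja_j^*\xi_j^*=\nu^*$, and $\Pi Qf=\xi_j^*f$ on $A_j$, we get
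\[
\|(I-\Pi)Qf\|^2\le\theta^2\big(\|f\|^2-\|\Pi Qf\|^2\big).
\]
This extends by density to all $f\in\mathcal H$, and says that $\|B^{-1}Qf\|\le\|f\|$. Take $S=(B^{-1}Q)^\dagger$.
\end{proof}

Fix $g_0\in\mathcal H$. Define $g_n=(Q^\dagger)^ng_0$, $u_n=\Pi g_n$, $v_n=g_n-u_n$, and
\[
U_n=\|u_n\|^2,\qquad V_n=\|v_n\|^2,\qquad Z_n=\sum_{i=0}^{k-1}V_{n+i}.
\]
By Lemma~\ref{lem:factor},
\begin{equation}\label{eq:energy}
\|g_{n+1}\|^2=U_{n+1}+V_{n+1}\le U_n+\theta^2V_n\le\|g_n\|^2 .
\end{equation}

We next bound the macroscopic error after $k$ steps. Because $S$ is a contraction, microscopic error can feed a macroscopic direction only to the extent that $G^*$ shrinks that direction. We measure this with the telescoping sum familiar from the theory of defect operators \cite{NF}.

\begin{lemma}\label{lem:macro}
Let $p_1=s\sigma$ and $p_2=(s+t)/t$. For all $n\ge0$,
\[
U_{n+k}\le p_1U_n+p_2\theta^2Z_n .
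\]
\end{lemma}

\begin{proof}
Let $\Gamma=\Pi S\Pi$ and $C=\Pi S(I-\Pi)$, so that $u_{n+1}=\Gamma u_n+\theta Cv_n$. The operator $\Gamma^\dagger=\Pi Q\Pi$ acts on $\Pi\mathcal H$ as $G^*$ acts on the functions of mean zero in $L^2(a^*)$. For $\psi\in\Pi\mathcal H$ we have
\[
\|\Gamma^\dagger\psi\|^2+\|C^\dagger\psi\|^2=\|S^\dagger\psi\|^2\le\|\psi\|^2 .
\]
Take a unit vector $\varphi\in\Pi\mathcal H$, and put $\varphi_i=(\Gamma^\dagger)^i\varphi$ and $b=\|\varphi_k\|$. By (B2$'$), $b\le s$. Summing the last inequality over $\psi=\varphi_0,\dots,\varphi_{k-1}$ gives $\sum_{i<k}\|C^\dagger\varphi_i\|^2\le1-b^2$. Iterating the recursion for $u_n$ gives
\[
\langle\varphi,u_{n+k}\rangle=\langle\varphi_k,u_n\rangle+\theta\sum_{i=0}^{k-1}\langle C^\dagger\varphi_i,v_{n+k-1-i}\rangle .
\]
By two applications of the Cauchy--Schwarz inequality,
\[
\langle\varphi,u_{n+k}\rangle^2\le\Big(b\sqrt{U_n}+\sqrt{1-b^2}\,\theta\sqrt{Z_n}\Big)^2\le\Big(\frac{b^2}{p_1}+\frac{1-b^2}{p_2}\Big)\big(p_1U_n+p_2\theta^2Z_n\big).
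\]
Since $p_1<1<p_2$, the first factor on the right increases with $b$. By \eqref{eq:sigma}, its value at $b=s$ is
\[
\frac{s(1+st)+(1-s^2)t}{s+t}=1 .
\]
Taking the supremum over $\varphi$ finishes the proof.
\end{proof}

Neither \eqref{eq:energy} nor Lemma~\ref{lem:macro} gives a strict contraction alone, but one convex combination of them does. Define
\[
\kappa=\sigma t,\qquad w_i=\rho^{2(k-1-i)},\qquad\mathcal L_n=\sum_{i=0}^{k-1}\big(w_iU_{n+i}+\kappa V_{n+i}\big).
\]

\begin{lemma}\label{lem:lyap}
For all $n\ge0$ we have $\mathcal L_{n+1}\le\rho^2\mathcal L_n$. With $\bar w=\sum_{i<k}w_i$, we also have
\[
\bar w\,\|g_{n+k}\|^2\le\mathcal L_n\le\bar w\,\|g_n\|^2 .
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:energy} over $k$ consecutive steps gives
\[
U_{n+k}+Z_{n+1}\le U_n+\theta^2Z_n .
\]
Add $\kappa$ times this inequality to $1-\kappa$ times that of Lemma~\ref{lem:macro}. By \eqref{eq:sigma} we have $s+t-st\sigma=\sigma$, and so
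\[
(1-\kappa)p_1+\kappa=\sigma(s+t-st\sigma)=\sigma^2,\qquad(1-\kappa)p_2+\kappa=\frac{s+t-st\sigma}{t}=\frac\sigma t .
\]
Since $\sigma\theta^2/t=\kappa\rho^2$, the result is
\[
U_{n+k}+\kappa Z_{n+1}\le\rho^{2k}U_n+\kappa\rho^2Z_n .
\]
The difference of the two sides is exactly $\mathcal L_{n+1}-\rho^2\mathcal L_n$, which proves the first claim.

For the second, $\theta^2\le\kappa\le\sigma^2\le w_i\le1$, and hence $\theta^2w_i\le\kappa\le w_i$. By \eqref{eq:energy},
\[
w_i\|g_{n+i+1}\|^2\le w_iU_{n+i}+\kappa V_{n+i}\le w_i\|g_{n+i}\|^2 .
\]
Sum over $i$, and use that $\|g_n\|$ is nonincreasing.
\end{proof}

This gives the $L^2$ bound. An arbitrary initial measure may be singular, but under (A2) each particle acquires a bounded density the first time it exits according to one of the $\tilde\xi_j$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:lyap} gives $\|g_{n+k}\|\le\rho^n\|g_0\|$. This proves (i) for $n\ge k$. For $n<k$ it follows from $\|Q\|_0\le1$.

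For (ii), take $\theta=\sqrt\eps$, as Lemma~\ref{lem:imply} allows. By \eqref{eq:split} and telescoping,
\[
\nu^0Q^n=\eps^n\nu^0R^n+\sum_{i=0}^{n-1}c\,\eps^i\,\zeta_iQ^{n-1-i},\qquad\zeta_i=\sum_j\nu^0R^i(A_j)\,\tilde\xi_j .
\]
This is a convex combination of probability measures. Since $\nu^*=\nu^*Q\ge c\sum_ja_j^*\tilde\xi_j$, the density of $\zeta_i$ is at most $1/(ca_{\min})$. Hence $\chi(\zeta_i)^2\le1/(ca_{\min})$, and part (i) gives
\[
\|\nu^n-\nu^*\|_{\TV}\le\eps^n+\frac{\rho^{\,n-k-1}}{2\sqrt{ca_{\min}}}\sum_{i\ge0}c\Big(\frac\eps\rho\Big)^i .
\]
Because $\eps/\rho<\theta$, the sum is at most $c/(1-\theta)=1+\theta\le2$. Finally $\eps^n\le\rho^n$, and $\rho^{k+1}=\rho\sigma>\rho t=\sqrt{1-c}$.
\end{proof}

\subsection{Optimality of the Rate}

We start by verifying that the labels in \eqref{eq:P} turn $K$ into an exit kernel at a negligible cost in the constants.

\begin{lemma}\label{lem:realize}
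In the construction of Section~\ref{sec:examples}, suppose that some power of $K$ has only positive entries. Then \eqref{eq:P} is a finite model, and:
\begin{enumerate}
\item[(a)] (A2) holds with constant $c$ and the QSD exit laws, and (A2$'$) holds with $\theta=\eps$;
\item[(b)] $\|(G^*)^k\|_0\le\max\big(\|(G^0)^k\|_0,(L-1)^{-k}\big)$;
\item[(c)] if $G^0$ satisfies the inequality in (B2) with delay $m$ and factor $p\ge0$, then $G^*$ satisfies it with delay $m$ and factor $p+2/(L-1)$;
\item[(d)] $r(Q)\ge|z|$ for every eigenvalue $z\ne1$ of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
A particle exits exactly when it uses the second term of \eqref{eq:P}. With probability $\eps$ it does so at once, and otherwise it is first redrawn one or more times. Since $\Pi^2=\Pi$, we get $Q=K\otimes H$. As $H^2$ has positive entries, so does some power of $Q$, and in particular $P$ is irreducible. The measure $\nu^*$ is the product of $\omega$ with the uniform law $\upsilon$ on labels, and $G^*=G^0\otimes H$. The restriction of $P$ to a stratum $A_j$ has all rows equal to $c\nu_j^*$, so $\nu_j^*$ is the unique QSD.

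Write $W'=W\otimes H$. Then $\xi_j^*=\nu_j^*W'$, and $Q(x,\cdot)=c\,\xi_j^*+\eps W'(x,\cdot)$ for $x\in A_j$. This gives (A2). By Jensen's inequality it also gives $\Var_{\nu_j^*}(Qf)=\eps^2\Var_{\nu_j^*}(W'f)\le\eps^2\Var_{\xi_j^*}(f)$, which proves (a).

The symmetric matrix $H$ fixes constants, and multiplies vectors of sum zero by $-1/(L-1)$. This proves (b).

For (c), let $w=(a-b)(G^*)^n$ with $n\ge m$, and let a bar denote summation over labels. Then $\bar w=(\bar a-\bar b)(G^0)^n$. The vector $w'=w-\bar w\otimes\upsilon$ sums to zero over labels, so
\[
wG^*=(\bar wG^0)\otimes\upsilon-\frac1{L-1}\,w'(G^0\otimes I).
\]
Now use $\|\bar w\|_{\TV}\le\|w\|_{\TV}$ and $\|w'\|_{\TV}\le2\|w\|_{\TV}$.

For (d), regard an eigenfunction $f$ of $K$ as a function on $A$. Then $Qf=zf$, and $\nu^*f=0$ because $z\ne1$. At a point $x$ where $|f|$ is largest, this yields $|z|^n\le2\|\delta_xQ^n-\nu^*\|_{\TV}$.
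\end{proof}

For the Gaussian chain we need two standard facts. First, the Mehler kernel $x\mapsto\eta x+\sqrt{1-\eta^2}\,Z$ multiplies the Hermite polynomials of degree $d$ by $\eta^d$. It is therefore compact on $L^2$ of the standard Gaussian measure, with norm $\eta$ on functions of mean zero. Second, if compact operators converge in norm, then each nonzero eigenvalue of the limit is a limit of their eigenvalues \cite[Chapter IV, \S3.5]{Kato}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\rho=\rho_k(\theta,s)$. In a finite model $\chi(\nu^0)$ is always finite, so $r(Q)\le\rho$ by Theorem~\ref{thm:upper}(i).

For the converse, we first analyze the Gaussian chain before discretization, on $L^2$ of the standard Gaussian measure on $\mathbb R^{k+1}$. The operator $W_\eta$ is the Mehler operator composed with a unitary one, so it is compact. Let $\Pi_\infty$ integrate out the last coordinate, and put
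\[
B_\infty=\theta I+(1-\theta)\Pi_\infty,\qquad K_\infty=B_\infty W_\eta,\qquad G_\infty=\Pi_\infty W_\eta\Pi_\infty .
\]
With $D=\operatorname{diag}(1,\dots,1,\theta)$, the operator $K_\infty$ sends the linear function $\langle b,x\rangle$ to $\eta\langle b,ODx\rangle$. By \eqref{eq:sigma}, $\rho^k=(s\rho+\theta)/(\rho+s\theta)$, and substitution shows that
\[
ODx=\rho x\qquad\text{for}\qquad x=\Big(1,\rho,\dots,\rho^{k-1},\frac{\bar s}{\rho+s\theta}\Big).
\]
Hence $\eta\rho$ is an eigenvalue of $K_\infty$.

On functions of $(x_1,\dots,x_k)$, the operator $G_\infty$ is the kernel of a linear Gaussian recursion. This recursion preserves the standard Gaussian measure and has conditional mean $\eta(x_2,\dots,x_k,sx_1)$. After $k$ steps the conditional mean is $\eta^ks\,(x_1,\dots,x_k)$, and invariance forces the conditional covariance to be $(1-\eta^{2k}s^2)I$. So $G_\infty^k$ is a Mehler kernel in these coordinates, and $\|G_\infty^k\|_0=\eta^ks<s$.

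Now let $\Lambda_N$ be conditional expectation given the box. The partitions are nested and generate the Borel sets, so $\Lambda_N\to I$ strongly. By compactness, $W_N=\Lambda_NW_\eta\Lambda_N\to W_\eta$ in norm. Also $\Lambda_N$ commutes with $\Pi_\infty$. The matrices $K$ and $G^0$ of the discretized chain are therefore the restrictions of $B_\infty W_N$ and $\Pi_\infty W_N\Pi_\infty$ to the ranges of $\Lambda_N$ and $\Lambda_N\Pi_\infty$. These two operators vanish on the orthogonal complements of those ranges, and converge in norm to $K_\infty$ and $G_\infty$.

It follows that $\|(G^0)^k\|_0\le s$ for large $N$, and that $K$ has an eigenvalue $z_N\to\eta\rho$. All entries of $K$ are positive. For $L\ge3$ with $(L-1)^{-k}\le s$, Lemma~\ref{lem:realize} gives a finite model satisfying (A2$'$) and (B2$'$) with $r(Q)\ge|z_N|$. Letting $N\to\infty$ and then $\eta\to1$ proves the first claim.

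These models also satisfy (A2) with $c=1-\theta$, which gives the lower bound $\rho_k(1-c,s)$. It remains to show that $\rho_k(\theta^2,s)\ge\rho^2$. With $t=\theta/\rho$, the identity
\[
(s+t^2)(1+st)^2-(s+t)^2(1+st^2)=s(1-s)(1-t)^3(1+t)
\]
and \eqref{eq:sigma} give $\rho^{2k}\le(s+t^2)/(1+st^2)$. So the increasing function $r\mapsto r^k-(sr+\theta^2)/(r+s\theta^2)$ is nonpositive at $r=\rho^2$. Its zero is $\rho_k(\theta^2,s)$.
\end{proof}

\subsection{The Rate in Terms of $c$, $\lambda$ and $m$}

The lower bounds come from the two examples with signs, which can be solved exactly.

\begin{lemma}\label{lem:spins}
In both the shift register and the noisy copy, some power of $K$ has only positive entries, and $G^0$ satisfies the inequality in (B2) with delay $m$ and factor $p$. In the shift register, $K$ has an eigenvalue $r\in(p,1)$ with
\begin{equation}\label{eq:shift}
r^{m+1}(r-p)=\eps\big((1-p)^2+p(r-p)\big).
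\end{equation}
In the noisy copy, $K$ has the eigenvalue $1-c(1-p)$.
\end{lemma}

\begin{proof}
Consider the shift register. In $m+2$ steps with a redraw and no swap, any state can lead to any other. So $K^{m+2}$ has positive entries.

Under $G^0$, the hidden sign is replaced by a fresh uniform sign before each step. After $n\ge m$ steps, $x_0,\dots,x_{m-1}$ are the last $m$ fresh signs, and $x_m$ is independent of them. Hence $(a-b)(G^0)^n$ is a multiple of the vector $(x_0,\dots,x_m)\mapsto x_m$. One more step keeps $x_m$ with probability $p$, and otherwise replaces it by a uniform sign. So it multiplies this vector by $p$.

The matrix $K$ preserves the span of the coordinate functions. If the coordinates have means $\psi_0,\dots,\psi_{m+1}$, and we put $\psi_{-1}=\eps\psi_{m+1}$, then their means after one step of $K$ are
\[
\psi_i'=\psi_{i-1}\quad(0\le i<m),\qquad\psi_m'=(1-p)\psi_{m-1}+p\psi_m,\qquad\psi_{m+1}'=(1-p)\psi_m+p\psi_{m-1}.
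\]
For $r>p$, take $\psi_{m+1}=1$, $\psi_i=\eps r^{-i-1}$ for $i<m$, and $\psi_m=(1-p)\eps r^{-m}/(r-p)$. Then $\psi_i'=r\psi_i$ for $0\le i\le m$, and the equation $\psi_{m+1}'=r\psi_{m+1}$ is \eqref{eq:shift}. The left side of \eqref{eq:shift} is the smaller one at $r=p$ and the larger one at $r=1$, so there is a root in between.

In the noisy copy, $K$ has positive entries. On the coordinate functions, $Wy=y$, $Wx=\sqrt p\,y$, $\Pi x=x$ and $\Pi y=\sqrt p\,x$. Thus $G^0$ is a two-state chain with second eigenvalue $p$, and it multiplies every vector of sum zero by $p$. Finally, $f=Ky=\eps y+c\sqrt p\,x$ satisfies $Kx=\sqrt p\,f$, and hence $Kf=(\eps+cp)f$.
\end{proof}

The last lemma is the upper bound for $c$ near $1$. In that regime the weights follow $G^*$ up to an error of relative size $1-c$, and we sum these errors with a generating function.

\begin{lemma}\label{lem:renewal}
Suppose that (A2) and (B2) hold. If $\max(\eps,\lambda)<r<1$ and
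\begin{equation}\label{eq:renewal}
\eps\Big(1+\frac1{r-\eps}\Big)<r^m(r-\lambda)(1-r),
\end{equation}
then $r(Q)\le r$.
\end{lemma}

\begin{proof}
Let $e_n=\nu^n-\nu^*$, and let $b_n$ be the vector with entries $e_n(A_j)$. Put $x_n=\|e_n\|_{\TV}$ and $y_n=\|b_n\|_{\TV}$. By \eqref{eq:split},
\[
x_{n+1}\le cy_n+\eps x_n .
\]
The signed measure $h_n=e_n-\sum_jb_n(j)\nu_j^*$ gives mass zero to each stratum, so $h_nQ=\eps h_nR$. Therefore $b_{n+1}-b_nG^*=(h_nQ(A_j))_j$ has sum zero and norm at most $\eps(x_n+y_n)$. By (B2), $(G^*)^n$ multiplies the norm of a vector of sum zero by at most $d_n=\lambda^{\max(n-m,0)}$. Hence
\[
y_n\le d_n+\eps\sum_{i=0}^{n-1}d_{n-1-i}(x_i+y_i).
\]

Let $\hat x_N=\sum_{n\le N}r^{-n}x_n$, $\hat y_N=\sum_{n\le N}r^{-n}y_n$ and $\Delta=\sum_{n\ge0}r^{-n-1}d_n$. The two recursions give
\[
\hat x_N\le\frac{r+\hat y_N}{r-\eps},\qquad\hat y_N\le r\Delta+\eps\Delta(\hat x_N+\hat y_N).
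\]
Moreover
\[
\Delta\le r^{-m}\Big(\frac1{1-r}+\frac1{r-\lambda}\Big)\le\frac1{r^m(r-\lambda)(1-r)} .
\]
By \eqref{eq:renewal}, $\eps\Delta\big(1+1/(r-\eps)\big)<1$. So $\hat y_N$ and $\hat x_N$ are bounded in $N$, and $x_n=O(r^n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
\emph{Upper bound in (i).} Write $\theta=e^{-\alpha}$, $s=e^{-\beta}$ and $\rho_k(\theta,s)=e^{-\gamma}$, so that $0<\gamma<\alpha$. Then \eqref{eq:sigma} reads $k\gamma=F(\alpha-\gamma,\beta)$, where
\[
F(x,y)=\log\frac{1+e^{-x-y}}{e^{-x}+e^{-y}}=\int_{|x-y|/2}^{(x+y)/2}\tanh u\,du\ \ge\ \frac{xy}{2+x+y}.
\]
The inequality follows from $\tanh u\ge u/(1+u)$. Hence $k\gamma(2+\alpha+\beta)\ge\beta(\alpha-\gamma)$, that is,
\[
\frac1\gamma\le\frac{k+1}\alpha+\frac k\beta+\frac{2k}{\alpha\beta}.
\]
By Lemma~\ref{lem:imply} we may take $\alpha=1/(2\Tmic)$, $\beta=l/(2\Tmac)$ and $k=m+l$. With $Y=2\Tmac+8\Tmic\Tmac$ and $l=\lceil Y/(2\Tmic)\rceil$, we obtain
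\[
\frac1\gamma\le2(m+l+1)\Tmic+\Big(1+\frac ml\Big)Y\le4(m+1)\Tmic+2Y=\overline T .
\]
Theorem~\ref{thm:upper}(ii) now gives the total variation bound, and with it $\cT(r^*)\le\overline T$.

\emph{Lower bound in (i).} For $p<\lambda$ and large $L$, Lemma~\ref{lem:realize} turns the examples of Lemma~\ref{lem:spins} into finite models satisfying (A2) and (B2). So $r^*$ is at least each eigenvalue found there. The shift register with $p=0$ gives $r^*\ge\eps^{1/(m+2)}$, that is, $\cT(r^*)\ge(m+2)\Tmic$. The noisy copy with $p\uparrow\lambda$ gives
\[
r^*\ge1-c(1-\lambda)\ge\lambda ,
\]
and so $\cT(r^*)\ge\Tmac$.

For $x,y>0$ we have $(1-e^{-x})(1-e^{-y})\le1-e^{-xy}$. This is clear for $y\ge1$. For $y<1$ it follows from the concavity bound $1-e^{-xy}\ge y(1-e^{-x})$. Taking $x=1/\Tmic$ and $y=1/\Tmac$ gives $1-c(1-\lambda)\ge e^{-xy}$, and so $\cT(r^*)\ge\Tmic\Tmac$. The comparison with $\overline T/24$ is immediate.

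\emph{Part (ii).} Let $\phi(r)=r^{m+1}(r-\lambda)$. This function increases on $[\lambda,\infty)$, and $\phi(ur)\ge u^2\phi(r)$ for $u\ge1$ and $r\ge\lambda$. By \eqref{eq:shift}, $(r^*)^{m+1}(r^*-p)\ge\eps(1-p)^2$ for all $p<\lambda$. Hence $\phi(r^*)\ge\eps(1-\lambda)^2$ and $\phi(r^*/(1-\lambda))\ge\eps$. It follows that $r^*\ge(1-\lambda)r_0$.

For the other direction, fix $\delta>0$ and let $r=(1+\delta)r_0$. Since
\[
\max(\lambda,\eps^{1/(m+2)})\le r_0\le\lambda+\eps^{1/(m+2)},
\]
we have $r>\lambda$, and both $r$ and $\eps/r$ tend to $0$ as $(\eps,\lambda)\to(0,0)$. Multiply \eqref{eq:renewal} by $r/\eps$. The left side becomes $r+r/(r-\eps)$, which tends to $1$. The right side becomes $(1-r)\phi(r)/\eps\ge(1-r)(1+\delta)^2$. So Lemma~\ref{lem:renewal} applies once $\eps$ and $\lambda$ are small, and gives $r^*\le(1+\delta)r_0$.

Every lower bound above came from finite models, which proves the final assertion of the theorem.
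\end{proof}

\end{document}
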